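# The Perceptron Algorithm on Infinite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a finite set of vectors the perceptron algorithm stays bounded, whether or not the set is separable. We determine the closed sets of unit vectors in $R^n$ for which this remains true. Two conditions are necessary and sufficient: the separable subsets have margins bounded away from zero, and a certain differential inclusion on the unit sphere has no recurrent solution. In the plane the first condition implies the second. In $R^3$ it does not, even for a separable set with one vector added. Hence no bound for finite sets can depend only on the dimension and the worst margin of a separable subset.

## 1 Introduction

A set $V\subset R^n$ is *separable* if some vector $x$ satisfies $vx>0$ for all $v\in V$. The perceptron algorithm searches for such an $x$ by repeatedly adding a vector whose inequality is violated. Throughout, $V$ is a closed, possibly infinite, subset of the unit sphere $S^{n-1}$.

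**DEFINITION 1.** *A $V$-chain is a sequence $x_{(0)},x_{(1)},\ldots$ in which each term $x$ is followed by $x+v$, where $v\in V$ and $xv\le0$. In a relaxed $V$-chain, $x$ is followed by $x+\lambda v$, where $v\in V$, $0<\lambda\le1$ and $xv\le1$.*

After scaling, relaxed chains cover any bounded step lengths and any fixed threshold.

For finite $V$, the Boundedness Theorem of [Block and Levin, 1970] gives a constant $K$ such that every $V$-chain satisfies
$$\|x_{(i)}\|\le\|x_{(0)}\|+K.\tag{1}$$
Explicit bounds are given in [Sundgot and Gulliksen], for variable step lengths in [Amaldi and Hauser, 2005], and for greedy rules with errors in [Harks, 2026]. These results concern finite sets. For successive projections, certain infinite families of lines are treated in [Bárány et al., 1991]; see also [Reem and Censor, 2026]. We know of no earlier description of the infinite sets satisfying (1). Some condition is needed, since on the whole unit circle every step can increase $\|x\|^2$ by 1.

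Our question comes from comparing two results of [Sundgot and Gulliksen]. Their Lemma 2 confines the chains of a separable set to a ball. It does not need finiteness, and for unit vectors the size of the ball depends only on the *margin*, the distance from 0 to the convex hull. Their Theorem 9 covers non-separable sets, but its constant tends to infinity whenever two vectors approach each other. Is it enough, for (1), that all separable subsets have good margins? If not, what else is needed?

**DEFINITION 2.** *$V$ has a gap $\gamma>0$ if*
$$\Big\|\sum a_jv_j\Big\|\ge\gamma\sum a_j\tag{2}$$
*for all linearly independent $v_j\in V$ and all $a_j\ge0$.*

Equivalently, every finite separable subset has margin at least $\gamma$. Indeed, independent sets are separable, and the shortest vector in the convex hull of a finite separable set is a convex combination of independent members. For finite $V$, the least possible $1/\gamma$ is the Hoffman constant, see [Peña et al., 2021].

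**DEFINITION 3.** *A $V$-curve is a Lipschitz map $z:[0,\infty)\to S^{n-1}$ such that*
$$z'(t)\in\operatorname{cone}\{v\in V:vz(t)=0\}\tag{3}$$
*for almost all $t$. The times $t>0$ at which (3) holds are called regular. The curve is recurrent if it has infinite length and $z(t_k)\to z(0)$ for some $t_k\to\infty$.*

In section 2 we state the main theorem: (1) holds if and only if $V$ has a gap and no recurrent curve. Sections 3 and 4 contain the proof. In section 5 we show that the gap alone suffices exactly when $n\le2$. In section 6 we treat the Cycling Theorem of [Minsky and Papert, 1969], and determine the finite sets for which (1) survives small errors in the vectors.

The alternative between recurrence and a monotone function is familiar from [Conley, 1978] and [Sullivan, 1976]. We construct our function from an inequality for cycles, as in [Rockafellar, 1966]. The induction over subspaces goes back to the proofs for finite sets. Our argument uses compactness and gives no numerical value of $K$.

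| SYMBOL | DESCRIPTION |
|---|---|
| $uv$ | inner product of $u$ and $v$. |
| $V_z$ | $\{v\in V:vz=0\}$. |
| $\operatorname{cone}(W)$ | all finite non-negative combinations of vectors in $W$, including 0. |
| $\operatorname{conv}(X)$, $\bar X$ | convex hull and closure of $X$. |
| $\operatorname{proj}(x,F)$ | the point of the subspace $F$ nearest to $x$. |
| $H_X(z)$ | $\sup\{xz:x\in X\}$. |

We often use Carathéodory's theorem in the following form: each vector in $\operatorname{cone}(W)$ is a positive combination of a linearly independent, possibly empty, subset of $W$.

## 2 Boundedness Theorem

**THEOREM 4.** *For a closed set $V\subset S^{n-1}$ the following are equivalent.*

*(i) Every $V$-chain is bounded.*

*(ii) There is a $K$ such that (1) holds for all relaxed $V$-chains.*

*(iii) There is a Lipschitz function $\psi:R^n\to R$ such that $\|x\|^2-\psi(x)$ is non-increasing along all relaxed $V$-chains.*

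*(iv) $V$ has a gap, and there is no recurrent $V$-curve.*

*(v) $V$ has a gap, and the lengths of the $V$-curves have a finite upper bound.*

The Boundedness Theorem for ordinary chains lies between (ii) and (i), so it is equivalent to these statements too. The invariant ball of Sundgot and Gulliksen corresponds to a linear $\psi$.

For $\theta\in\{0,1\}$, call a set $X\subset R^n$ a *$\theta$-trap* if it is nonempty and bounded, and $x+v\in X$ whenever $x\in X$, $v\in V$ and $xv\le\theta$.

**LEMMA 5.** *If every $V$-chain is bounded, then $V$ has a gap.*

**LEMMA 6.** *(a) If a 1-trap exists, then the lengths of the $V$-curves have a finite upper bound. (b) If $V$ has a gap and a 0-trap exists, then no $V$-curve is recurrent.*

**LEMMA 7.** *Condition (iv) implies condition (iii).*

*Proof of Theorem 4 assuming Lemmas 5–7.* Assume (i). If the set reachable by $V$-chains were unbounded from every starting point, we could concatenate finite chains into an unbounded one. So one of these sets is a 0-trap, and Lemmas 5 and 6(b) give (iv). Lemma 7 gives (iii).

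If $\psi$ has Lipschitz constant $K$, then
$$\|x_{(i)}\|^2-\|x_{(0)}\|^2\le K(\|x_{(i)}\|+\|x_{(0)}\|),$$
which gives (ii). Clearly (ii) implies (i).

Under (ii), the set reachable from 0 by relaxed chains is a 1-trap, so Lemmas 5 and 6(a) give (v). Finally, (v) implies (iv). □

Both directions use the following consequence of the gap.

**LEMMA 8.** *Let $V$ have a gap and let $W\subset V$ be closed. There are a subspace $F=\operatorname{cone}(W\cap F)$, a vector $p\perp F$, and an open neighbourhood of $W$ in $V$, all of whose members $v$ satisfy $v\in F$ or $pv\ge1$.*

*Proof.* Put $F=\operatorname{cone}(W)\cap-\operatorname{cone}(W)$. If a positive combination of vectors of $W$ lies in $F$, then so does each of these vectors. Hence $F=\operatorname{cone}(W\cap F)$, and $\operatorname{conv}(W\setminus F)$ misses $F$.

For $v\in V\setminus F$, write $-\operatorname{proj}(v,F)$ as a positive combination of independent vectors of $W\cap F$. They remain independent when $v$ is added, so (2) gives $\operatorname{dist}(v,F)\ge\gamma$. Thus $W\setminus F$ is compact, and separation gives $p\perp F$ with $pv>1$ on $W\setminus F$. The neighbourhood consists of those $v$ with $\operatorname{dist}(v,F)<\gamma$ or $pv>1$. □

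## 3 Necessity of the two conditions

A small margin does not force a long run from every starting point. We therefore choose the starting point by a volume argument.

*Proof of Lemma 5.* Assume that all chains are bounded and that there is no gap. By compactness, a sequence of independent families in $V$ converges to a family with 0 in its convex hull. Let $u_1,\ldots,u_k$ be a minimal subfamily with 0 in its convex hull. Then $k\ge2$, and by minimality all linear relations among the $u_i$ are multiples of one with positive coefficients.

Let $W_j$ be the corresponding independent subfamilies, and let $A_j$ be the matrix with columns $W_j$. Its least singular value $\sigma_j>0$ tends to 0, and its other singular values stay away from 0. We can choose unit vectors $a_j\in R^k$ with $\|A_ja_j\|=\sigma_j$ which converge to a vector with positive components.

Let $B_M$ be the ball about 0 of integer radius $M$. Let $E_{j,M}$ be the set of $x\in B_M$ such that, for some $m\in Z^k$, the vector $y=x+A_jm$ lies in $B_M$ and separates $W_j$. We claim that for fixed $M$ the volume of $E_{j,M}$ tends to 0.

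Such a $y$ satisfies $y(A_ja_j)\le M\sigma_j$, so $0<yv=O(\sigma_j)$ for all $v\in W_j$. Since $u_1,\ldots,u_{k-1}$ are independent, these $y$ fill a volume $O(\sigma_j^{k-1})$. Also $\|A_jm\|\le2M$, so $m$ lies within bounded distance of a fixed segment through 0 of length $O(1/\sigma_j)$. This leaves $O(1/\sigma_j)$ choices of $m$. The volume of $E_{j,M}$ is thus $O(\sigma_j^{k-2})$, which proves the claim for $k\ge3$.

If $k=2$ and $W_j=\{v,w\}$, then $vw=-1+\sigma_j^2$ for large $j$. Hence
$$xv=yv-m_1+m_2-\sigma_j^2m_2$$
is within $O(\sigma_j)$ of an integer, and the volume is $O(\sigma_j)$. This proves the claim.

It follows that $E=\bigcup_M\bigcap_jE_{j,M}$ is a null set. Let $\Gamma$ be the countable additive group generated by all the $W_j$, and start outside $E+\Gamma$. Given the current vector $x$ and any $M\ge\|x\|$, choose $j$ with $x\notin E_{j,M}$ and run the algorithm on $W_j$. The run terminates, since it is bounded and $W_j$ is independent. It ends outside $B_M$ and outside $E+\Gamma$. Repeating this with $M\to\infty$ gives an unbounded chain, a contradiction. □

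**LEMMA 9.** *Let $X$ be a $\theta$-trap.*

*(a) For $x\in\bar X$ and independent $W\subset V$, some $y\in\bar X\cap(x+\operatorname{Span}(W))$ satisfies $yv\ge\theta$ for all $v\in W$.*

*(b) Every $V$-curve satisfies $\frac{d}{dt}H_X(z(t))\ge\theta\|z'(t)\|$ almost everywhere.*

*Proof.* From a point of $X$, keep adding vectors of $W$ whose inner product with the current point is at most $\theta$. This stops, because $X$ is bounded and $W$ is independent. Do this for a sequence tending to $x$, and take a limit point of the results. This proves (a).

Let $t$ be a regular time at which the Lipschitz function $H_X(z(\cdot))$ is differentiable. Write $z'(t)=\sum a_jv_j$ with $a_j>0$ and independent $v_j\in V_{z(t)}$. By (a), some $y\in\bar X$ has $yz(t)=H_X(z(t))$ and all $yv_j\ge\theta$. The function $H_X(z(\cdot))-yz(\cdot)$ has a minimum at $t$. So the derivative in (b) equals $yz'(t)\ge\theta\sum a_j\ge\theta\|z'(t)\|$. □

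*Proof of Lemma 6.* Part (a) follows by integrating Lemma 9(b).

For (b), let $X$ be a 0-trap and $z$ a recurrent curve. By Lemma 9(b) and recurrence, $H_X(z(t))$ is a constant $h$. Put
$$Q_t=\{x\in\operatorname{conv}(\bar X):xz(t)=h\}=\operatorname{conv}(\bar X\cap Q_t),$$
and let $q(t)$ be the unique shortest vector in $Q_t$. For each regular $t$, write $z'(t)$ as a positive combination of an independent set $W(t)\subset V_{z(t)}$.

*Step 1. For each $s\ge0$ we have $q(s)\in Q_t$ for all $t\ge s$ close enough to $s$.*

Let $W$ be the set of all limits of sequences $v_k\in W(t_k)$, where the $t_k>s$ are regular and tend to $s$. It is a closed subset of $V_{z(s)}$. Take $F$ and $p$ from Lemma 8.

Fix $x\in\bar X\cap Q_s$. Let $x'$ maximize the inner product with $p$ on the compact set $\bar X\cap(x+\operatorname{Span}(W))$, and put
$$Y=\bar X\cap(x'+F),\qquad\hat x=\operatorname{proj}(x',F^\perp).$$
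Every $u\in F$ is a positive combination of independent vectors of $W\cap F$, so Lemma 9(a) gives a $y\in Y$ with $yu\ge0=\hat xu$. By separation, $\hat x\in\operatorname{conv}(Y)$.

For regular $t>s$ close to $s$, we have $yv\ge0$ for all $y\in Y$ and $v\in W(t)\setminus F$. Otherwise $y_kv_k<0$ along a sequence of times tending to $s$. The inequality is strict, so $y_k+v_k\in\bar X$. Also $pv_k\ge1$ for large $k$. A limit point of $y_k+v_k$ then contradicts the choice of $x'$.

Since $\hat x\perp F$, we conclude that $\hat xv\ge0$ for all $v\in W(t)$, for regular $t$ in some interval $(s,s+\varepsilon)$. So $\hat xz(t)$ is non-decreasing there. It starts at $h$ and cannot exceed $h$, so $\hat x\in Q_t$ on $[s,s+\varepsilon]$. Differentiating gives $\hat xz'(t)=0$, hence $\hat x\perp W(t)$, and in the limit $\hat x\perp W$. Thus $\hat x=\operatorname{proj}(x,W^\perp)$.

The vector $q(s)$ is a convex combination of finitely many such $x$. Hence $\operatorname{proj}(q(s),W^\perp)\in Q_t$ for all $t\ge s$ close to $s$. Taking $t=s$ shows that this projection is $q(s)$ itself.

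*Step 2. Some $y\in\bar X$ satisfies $yz(t)=h$ for all $t$.*

If $z(t_k)\to z(t)$, then all limit points of $q(t_k)$ lie in $Q_t$, so $\|q(t)\|\le\liminf\|q(t_k)\|$. Together with Step 1, this shows that $\|q(t)\|$ is non-increasing. Together with recurrence, it then shows that $\|q(t)\|$ is constant.

The set of $t$ with $q(0)\in Q_t$ is closed. At each such $t$ we have $q(t)=q(0)$ by uniqueness, so by Step 1 the set extends to the right of $t$. It is therefore all of $[0,\infty)$. Write $q(0)$ as a convex combination of points of $\bar X$, and let $y$ be any point with positive weight.

*Step 3. The contradiction.*

The convex hull of the nonzero derivatives at regular times contains 0. Otherwise there would be a $u$ with $uz'(t)\ge0$ at all regular times and $uz'(t)>0$ at one of them. Then $uz(t)$ would be non-decreasing and non-constant, contrary to recurrence.

So 0 is a convex combination of finitely many such derivatives. Choose $y_k\in X$ tending to $y$. After passing to a subsequence, there is one regular time $t$ with $z'(t)\ne0$ and $y_kz'(t)\le0$ for all $k$.

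Run the algorithm on $W(t)$ from $y_k$. It ends at a point $y_k+d_k\in X$ with $(y_k+d_k)z'(t)>0$. The $d_k$ are bounded integer combinations of $W(t)$, so along a further subsequence they equal a fixed $d$, and $dz'(t)>0$. By Step 2,
$$y+d\in\bar X,\qquad(y+d)z(t)=h,\qquad(y+d)z'(t)>0.$$
Hence $H_X(z(\cdot))$ exceeds $h$ just after $t$, a contradiction. □

## 4 Sufficiency of the two conditions

A *walk* is a finite sequence $x_0,\ldots,x_m$ in which each move is designated either as a *step* or as a *jump*. A step must obey the rule for relaxed chains, while a jump is arbitrary. The walk is *closed* if $x_m=x_0$, and *fine* if all moves have length at most 1. We attach three quantities to it:

- $G$ is the sum of $\|x_{i+1}\|^2-\|x_i\|^2$ over the steps.
- $J$ is the total length of the jumps.
- $N_L$ is the largest $N$ for which there are indices $i_1<j_1\le i_2<j_2\le\cdots\le i_N<j_N$ with all $\|x_{j_k}-x_{i_k}\|\ge L$.

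Subdividing jumps preserves $G$ and $J$ and does not decrease $N_L$. If a walk is cut in two, its $N_L$ exceeds the sum for the two parts by at most 1.

**LEMMA 10.** *If $V$ satisfies (iv), then there is an $L\ge1$ such that all closed walks satisfy*
$$G+N_L/L\le LJ.\tag{4}$$

Observe that (4) remains true when $L$ is increased.

*Proof of Lemma 7 assuming Lemma 10.* Let $\psi(x)$ be the supremum of $G-LJ$ over all walks from 0 to $x$. Closing a walk by a jump shows that $\psi(x)\le L\|x\|$. Appending a jump gives $\psi(y)\ge\psi(x)-L\|y-x\|$, so $\psi$ has Lipschitz constant $L$. Appending a step from $x$ to $y$ gives $\psi(y)\ge\psi(x)+\|y\|^2-\|x\|^2$. □

We need two lemmas for passing from walks to curves. Convergence of curves will mean uniform convergence on bounded intervals. Let $\mathcal C_M$ be the set of $V$-curves satisfying
$$z'(t)\in M\operatorname{conv}(V_{z(t)}\cup\{0\})\quad\text{almost everywhere.}\tag{5}$$

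**LEMMA 11.** *Let $z_k:[0,\infty)\to R^n$ have a common Lipschitz constant and converge to $z$. Assume that for almost all $t$ we can write $z_k'(t)=\sum a_jv_j+r$ with $v_j\in V$, $a_j\ge0$, $\sum a_j\le M$ and*
$$\|r\|+\sum a_j|v_jz_k(t)|\le\varepsilon_k(t),$$
*where $\int_0^T\varepsilon_k\to0$ for every $T$. Then $z$ satisfies (5). In particular, $\mathcal C_M$ is compact.*

*Proof.* Suppose $z'(t)$ exists and lies outside the set in (5). Then there are $p$ and $\beta>0$ with $pz'(t)>M\beta$ and $pv<\beta$ on $V_{z(t)}$. By compactness there is an $A$ such that $pv\le\beta+A|vy|$ for all $v\in V$ and all $y$ near $z(t)$.

For large $k$ this gives $pz_k'\le M\beta+(A+\|p\|)\varepsilon_k$ almost everywhere on a fixed interval around $t$. Integrating and passing to the limit gives $pz'(t)\le M\beta$, a contradiction. The last statement follows from the Arzelà–Ascoli theorem. □

Given $L\ge1$, we cut a fine walk into consecutive *blocks*, numbered from 0. Each block ends at its first point at distance at least $L$ from its initial point. The last block may be incomplete. If $i<j$ and $\|x_j-x_i\|\ge2L$, then a complete block ends at an index in $(i,j]$. So the number of complete blocks lies between $N_{2L}$ and $N_L$.

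Let block $b$ run from $y_b$ to $y_{b+1}$, and let $G_b,J_b$ be its values of $G,J$. After the end of the walk we keep $y_b$ constant and put $G_b=J_b=0$.

**LEMMA 12.** *Let $V$ have gap $\gamma$, and put $M=(L+2)/\gamma$.*

*(a) There is a $C=C(L,\gamma)>0$ such that $G_b\le C(1+J_b)$ for all blocks.*

*(b) Consider a sequence of fine walks with $R_k\le\|y_0\|\le12R_k$, where $R_k\to\infty$. Assume that for every $T$,*
$$\sum_{b<TR_k}J_b=o(R_k),\qquad\sum_{b<TR_k}G_b\ge-O(R_k).$$
*Let $z_k$ be piecewise linear with $z_k(b/R_k)=y_b/R_k$. Then a subsequence converges to $\rho z$, where $1\le\rho\le12$ and $z\in\mathcal C_M$.*

*Proof.* Let $d$ be the sum of the steps in block $b$. Then $\|d\|\le L+1+J_b$, and each $v$ used in the block has $y_bv\le L+1$. By Carathéodory's theorem and (2), we can write $d=\sum a_jv_j$ with such vectors, where $a_j\ge0$ and $\sum a_j\le\|d\|/\gamma$. With $E_b=\sum a_j|y_bv_j|$ we get
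$$y_bd\le-E_b+2(L+1)\|d\|/\gamma.$$
The difference $G_b-2y_bd$ is the total change of $\|x-y_b\|^2$ over the steps. The block stays within $L+1$ of $y_b$, so this change is at most $(L+1)^2+2(L+1)J_b$. Hence, for a suitable $C$,
$$G_b+2E_b\le C(1+J_b).\tag{6}$$
This proves (a).

In (b), the derivative of $z_k$ on interval number $b$ is $y_{b+1}-y_b$, which has length at most $L+1$. So a subsequence converges. If $J_b\le1$, write the derivative as $d+r$ with $\|r\|\le J_b$. If $J_b>1$, let $r$ be the whole derivative. In Lemma 11 we may then take
$$\varepsilon_k=(L+1)J_b+(E_b+M(L+1))/R_k$$
on this interval, which has length $1/R_k$. By (6), $\sum_{b<TR_k}E_b=O(R_k)$, so $\int_0^T\varepsilon_k\to0$.

The limit satisfies (5). It is therefore orthogonal to its derivative, and has constant norm $\rho\in[1,12]$. Division by $\rho$ preserves (5). □

*Proof of Lemma 10.* We use induction on $n$, the case $n=0$ being trivial. For a proper subspace $F$, the set $V\cap F$ satisfies (iv) in $F$, so the lemma holds for it. We proceed from small balls to shells, and from shells to the whole space.

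*Step 1. There are $L_1\ge1$, $\delta>0$ and $R_1$ such that every walk in a ball with center $y$ and radius $\delta\|y\|$, where $\|y\|\ge R_1$, satisfies*
$$G+N_{L_1}/L_1\le L_1(J+\|x_m-x_0\|).\tag{7}$$

Fix $z\in S^{n-1}$, and apply Lemma 8 to $V_z$. The subspace $F$ lies in $z^\perp$. Let $L$ be a constant in (4) for $V\cap F$, and put $A=L+4$. By compactness there is an $\varepsilon>0$ such that $pv\ge1$ for all $v\in V\setminus F$ with $|vz|\le2\varepsilon$.

Consider a closed walk all of whose points satisfy $\|x\|\ge R$ and $\big\|x/\|x\|-z\big\|<\varepsilon$. If $R$ is large, each step $\lambda v$ with $v\notin F$ satisfies
$$\|x+\lambda v\|^2-\|x\|^2\le\lambda(3-A+A\,pv).\tag{8}$$
This is clear if $pv\ge1$, since the left side is at most $3\lambda$. Otherwise $|xv|>\varepsilon R>1$, which forces $xv<-\varepsilon R$. The left side is then at most $\lambda(1-2\varepsilon R)$, and (8) holds for large $R$.

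Let $T$ be the total length of these steps. Since the walk is closed and $p\perp F$, the sum of $\lambda\,pv$ over them is at most $\|p\|J$. So they contribute at most $(3-A)T+A\|p\|J$ to $G$.

Project the walk onto $F$, and regard the images of these steps as jumps. The remaining steps are still steps, with the same contribution $G'$. The projected walk has jumps of total length at most $J+T$, so by induction
$$G'+N_L'/L\le L(J+T).$$
A displacement of length at least $L+1$ has length at least $L$ in $F$ or at least 1 in $F^\perp$. Hence $N_{L+1}\le N_L'+J+T$. When we add these estimates the terms in $T$ cancel, and
$$G+N_{L+1}/(L+1)\le(A\|p\|+L+1)J.$$
Cover $S^{n-1}$ by finitely many of the caps used here. For small $\delta$ and large $R_1$, each ball in the statement lies in one of the corresponding regions. Closing a walk by a jump gives (7).

*Step 2. There is a $\Lambda\ge1$ such that every fine walk in a shell $R\le\|x\|\le12R$, where $R\ge\Lambda$, satisfies*
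$$G+N_{2L_1}/(2L_1)\le\Lambda(J+R).\tag{9}$$

Write $L=L_1$. Suppose that for each integer $k$, (9) fails with $\Lambda=k$ and some $R=R_k\ge k$. Cut the walk into blocks, and give each block the score $G_b+1/(2L)-kJ_b$. The total score exceeds $kR$. By Lemma 12(a), the score of block $b$ is at most $C+1-(k-C)J_b$.

Discard an initial run of blocks, possibly empty, with the least total score, and renumber. For $k>C$, more than $kR/(C+1)$ blocks remain, and each initial run of them has non-negative score. For such a run of $m$ blocks,
$$\sum_{b<m}J_b\le\frac{(C+1)m}{k-C},\qquad\sum_{b<m}G_b\ge-\frac m{2L}.\tag{10}$$
Lemma 12(b) gives a limit $\rho z$ with $z\in\mathcal C_M$.

We show that $z$ keeps moving. Put $\tau=\delta/(2L+2)$ and $b_j=\lfloor j\tau R\rfloor$, and fix $l\ge1$. For large $k$ the first $b_l$ blocks are complete, and for $j<l$ the walk from $y_{b_j}$ to $y_{b_{j+1}}$ stays within $\delta R$ of $y_{b_j}$. This part has $N_L\ge b_{j+1}-b_j$. Summing (7) over $j<l$ and using (10) gives
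$$\frac{b_l}{2L}\le L\sum_{j<l}\|y_{b_{j+1}}-y_{b_j}\|+o(R).$$
In the limit we get, for every $l$,
$$\frac1l\sum_{j<l}\|z((j+1)\tau)-z(j\tau)\|\ge\frac{\tau}{24L^2}.\tag{11}$$

The shift $w\mapsto w(\tau+\cdot)$ is a continuous map of the compact metrizable space $\mathcal C_M$. Average the point masses at the first $l$ shifts of $z$, starting with $z$ itself, and let $\mu$ be a weak limit point as $l\to\infty$. Then $\mu$ is shift-invariant. By (11), the curves with $w(\tau)\ne w(0)$ have positive measure.

By Poincaré's recurrence theorem, one such $w$ is a limit of arbitrarily late shifts of itself. It returns arbitrarily close to $w(0)$, and it moves at least $\|w(\tau)-w(0)\|/2$ on infinitely many of the intervals $[j\tau,(j+1)\tau]$. So it is a recurrent $V$-curve, contrary to (iv).

*Step 3. Proof of (4).*

Put $R_2=6\Lambda$ and $L=\max\{2L_1,6000R_2\}$. We may assume that the closed walk is fine. Cut it into *pieces* as follows. A piece starting at $x$ has *size* $r=\max\{\|x\|/4,R_2\}$, and ends when the norm first differs from $\|x\|$ by at least $r$. It is then *rising* or *falling*. The last piece may be neither. All norms on a piece are at most $6r$.

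Every piece satisfies
$$G+N_L/L\le36R_2(J+r).\tag{12}$$
If $\|x\|\ge4R_2$, this follows from (9) with $R=r$. Otherwise $r=R_2$, $N_L=0$ and $G\le36r^2+12rJ$.

On a rising piece, consider the points after the last one of norm at most $\|x\|+r/2$. Along them the squared norm grows by at least $(r/2-1)(3r/2)\ge r^2/2$. Applying (9) with $R=r/2$ gives
$$r^2/2\le\Lambda(J+r)+12rJ\le r^2/4+13rJ.$$
So a rising piece has $r\le52J$.

Now let $J$ refer to the whole walk, and put $r_0=\max\{R_2,\max_i\|x_i\|\}$. A rising piece raises the norm by at most $2r$, and a falling piece lowers it by at least $r$. Since the walk is closed, the falling pieces have total size at most $104J+r_0$. All the sizes therefore add up to at most $156J+2r_0$. Summing (12), with 1 added for each cut, gives
$$G+N_L/L\le37R_2(157J+2r_0).$$
Apply this to the walk repeated $l$ times. Then $G$ and $J$ are multiplied by $l$, $N_L$ by at least $l$, and $r_0$ is unchanged. Dividing by $l$ and letting $l\to\infty$ gives (4). □

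This completes the proof of Theorem 4.

## 5 The role of the separable subsets

**THEOREM 13.** *(a) If $n\le2$, then (1) holds for some $K$ if and only if $V$ has a gap.*

*(b) There is a closed separable set $V_0\subset S^2$ such that $V=V_0\cup\{(0,0,-1)\}$ has a gap and an unbounded chain.*

*Proof.* (a) The case $n=1$ is trivial. Let $n=2$ and let $V$ have a gap. If $\pm u$ and $\pm v$ are different antipodal pairs in $V$, then $\|u-v\|\ge2\gamma$. So there are only finitely many such pairs.

Suppose $z=(\cos\varphi,\sin\varphi)$ is a recurrent curve, with $\varphi$ Lipschitz. Almost every value of $\varphi$ is taken only at regular times with $\varphi'\ne0$. Hence, if $\varphi$ crosses an interval upwards, then $(-\sin\alpha,\cos\alpha)\in V$ for almost all $\alpha$ in that interval. A downward crossing gives the opposite vectors.

If $\varphi$ is not monotone, some interval is crossed both ways. If it is monotone, it covers the whole circle. Both cases give infinitely many antipodal pairs, a contradiction.

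(b) Let $e_1,e_2,e_3$ be the standard basis, and call $(v_1,v_2)$ the horizontal part of $v$. Let $a,b,c,d$ be the points of the equator at longitudes $-42^\circ,-48^\circ,46^\circ,44^\circ$. Form a closed curve from four arcs. The two semicircles below lie on $S^2$, in vertical planes.

| ARC | DIRECTION OF THE HORIZONTAL PART OF THE TANGENT |
|---|---|
| short equatorial arc from $a$ to $b$ | from $-132^\circ$ to $-138^\circ$ |
| upper semicircle from $b$ to $c$ | $89^\circ$ |
| short equatorial arc from $c$ to $d$ | from $-44^\circ$ to $-46^\circ$ |
| lower semicircle from $d$ to $a$ | $-89^\circ$ |

The semicircles have tangent $e_3$ at $a$ and $b$, and $-e_3$ at $c$ and $d$. Let $\xi$ denote the unit tangent on the equatorial arcs.

We will cut the four corners. At a corner with incoming and outgoing unit tangents $u$ and $w$, join the points at distances $\alpha\eta$ before and $\beta\eta$ after the corner by a great circle arc. As $\eta\to0$, the tangents of this arc tend uniformly to the direction of $\alpha u+\beta w$. We take each cut short enough to preserve the strict inequalities below, and to keep its horizontal directions within $1^\circ$ of that of $\xi$ at the corner.

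First cut at $c$ and $d$ in the direction $\xi-e_3$. The one-sided unit tangents along the path from $b$ to $a$ now form a compact set, each member of which has $v_1>0$ or equals $e_3$. So for some $\delta>0$, the vector $p=e_1+\delta e_3$ has positive inner product with all of them. Next cut at $a$ and $b$ in the direction $e_3+\frac\delta2\xi$, whose inner product with $p$ is at least $\delta/2$.

Let $I$ be what remains of the arc from $a$ to $b$. Let $V_0$ consist of the one-sided unit tangents to all the other arcs, together with the normalized vectors $e_3+\frac\delta2\xi$ at the points of $I$. This set is closed, and $p$ separates it.

The closed curve, traversed periodically, is a recurrent $V$-curve. Outside $I$ its tangent belongs to $V_z$. On $I$ the tangent is a positive combination of $-e_3$ and $e_3+\frac\delta2\xi$, both of which are orthogonal to $z$. By Theorem 4 there is an unbounded chain.

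Suppose that 0 is a convex combination of at most three vectors of $V$. Since $V_0$ is separable, $-e_3$ must have positive weight. So the horizontal parts of one or two vectors of $V_0$ cancel. But these parts are nonzero, and by the table no two have opposite directions. By compactness, the convex combinations of three vectors of $V$ therefore stay away from 0, and $V$ has a gap. □

By Lemma 6(b), this $V$ has finite chains from 0 which reach arbitrarily far. Each uses a finite subset of $V$, and these subsets have a common gap. Thus, for every $n\ge3$, **the constant in the Boundedness Theorem for finite sets cannot be bounded in terms of $n$ and the Hoffman constant.**

## 6 Cycling Theorem

Following [Minsky and Papert, 1969], say that $V$ has the *cycling property* if for every $\varepsilon>0$ there is an $N$ such that $\|x_{(i)}\|\le\|x_{(0)}\|+\varepsilon$ whenever $\|x_{(0)}\|\ge N$. We require this for all relaxed chains.

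**THEOREM 14.** *$V$ has the cycling property if and only if it has a gap and all $V$-curves are constant.*

*Proof.* The cycling property makes every chain bounded, so it implies a gap. The set $X$ reachable by relaxed chains from the sphere of radius $N$ is a 1-trap with $N\le H_X\le N+\varepsilon$ on $S^{n-1}$. By Lemma 9(b) all $V$-curves have length at most $\varepsilon$, and $\varepsilon$ is arbitrary.

Conversely, take $L$ from Lemma 10, so that (1) holds with $K=L$. Suppose there are relaxed chains from $x$ to $x'$ with $\|x\|=R\to\infty$ and $\|x'\|>R+\varepsilon$. Closing them by a jump and using (4) gives
$$2\varepsilon R+N_L/L\le L\|x'-x\|\le L(2R+L).$$
For large $R$ there are thus at most $3L^2R$ blocks, and $\|x'-x\|\ge2\varepsilon R/L$. By (1), all points of the chain have norm at least $\|x'\|-L$, so each initial part has $G\ge-2LR$. Lemma 12(b) gives a $V$-curve with $\|z(3L^2)-z(0)\|\ge2\varepsilon/L$, a contradiction. □

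**COROLLARY 15.** *If $V$ has one-dimensional Hausdorff measure zero, in particular if it is countable, then all $V$-curves are constant. For such sets the gap, the Boundedness Theorem and the cycling property are equivalent.*

*Proof.* Let $z$ be a $V$-curve. Let $T_m$ be the set of $t$ for which some $v(t)\in V_{z(t)}$ satisfies $v(t)z(s)\ge(s-t)/m$ for $t\le s\le t+1/m$. At a regular time with $z'(t)\ne0$, some $v\in V_{z(t)}$ has $vz'(t)>0$, so $t$ lies in some $T_m$.

For $t<s\le t+1/m$ in $T_m$ we have
$$\|v(t)-v(s)\|\ge(v(t)-v(s))z(s)\ge(s-t)/m.$$
So $T_m$ is locally a Lipschitz image of a subset of $V$, and is a null set. Hence $z'=0$ almost everywhere. □

Finite sets have a gap, so this includes the classical theorems. Our last result concerns a finite set whose vectors may be perturbed differently each time they are presented.

**COROLLARY 16.** *Let $U\subset S^{n-1}$ be finite, and let $U^\varepsilon$ be the set of unit vectors at distance at most $\varepsilon$ from $U$. The Boundedness Theorem holds for $U^\varepsilon$, for some $\varepsilon>0$, if and only if no set of at most $n$ vectors of $U$ has 0 in its convex hull.*

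*Proof.* Such a set of vectors can be perturbed into independent sets with arbitrarily small margin, so in that case no $U^\varepsilon$ has a gap.

Otherwise there is a $\gamma>0$ such that all convex combinations of at most $n$ vectors of $U$ have length at least $2\gamma$. Then $U^\varepsilon$ has gap $\gamma$ for $\varepsilon\le\gamma$. Suppose that for all large $k$ there is a recurrent $U^{1/k}$-curve $z_k$, which we parametrize by arc length. Almost everywhere, $z_k'=\sum a_jv_j$ with $a_j>0$, $v_j\in U^{1/k}$, $v_j\perp z_k$ and $1\le\sum a_j\le1/\gamma$. Let $u_j$ be a vector of $U$ nearest to $v_j$.

By Lemma 11, applied to $U$ with $\varepsilon_k=2/(\gamma k)$, a subsequence converges to a $U$-curve. By Corollary 15 this curve is a constant $z$. Carathéodory's theorem in $z^\perp$ shows that $0\notin\operatorname{conv}(U_z)$, so some $p$ has $pu\ge2$ on $U_z$.

For large $k$ and $t\le1$, all the $u_j$ lie in $U_z$. Hence $pz_k'\ge1$ almost everywhere on $[0,1]$, which contradicts convergence to a constant. So Theorem 4 applies to some $U^{1/k}$. □

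## References

[Amaldi and Hauser, 2005] Amaldi, E. and Hauser, R. (2005), *Boundedness theorems for the relaxation method*, Math. Oper. Res., vol 30, p. 939–955.

[Bárány et al., 1991] Bárány, I., Goodman, J.E. and Pollack, R. (1991), *Do projections go to infinity?*, in Applied Geometry and Discrete Mathematics, DIMACS Series, vol 4, Amer. Math. Soc.

[Block and Levin, 1970] Block, H.D. and Levin, S.A. (1970), *On the boundedness of an iterative procedure for solving a system of linear inequalities*, Proc. Amer. Math. Soc., vol 26, p. 229–235.

[Conley, 1978] Conley, C. (1978), *Isolated Invariant Sets and the Morse Index*, CBMS Regional Conference Series, vol 38, Amer. Math. Soc.

[Harks, 2026] Harks, T. (2026), *Polyhedral invariance and quantitative bounds for robust greedy dynamics*, arXiv:2609.18342.

[Minsky and Papert, 1969] Minsky, M. and Papert, S. (1969), *Perceptrons*, MIT Press, Cambridge MA.

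[Peña et al., 2021] Peña, J., Vera, J.C. and Zuluaga, L.F. (2021), *New characterizations of Hoffman constants for systems of linear constraints*, Math. Program., vol 187, p. 79–109.

[Reem and Censor, 2026] Reem, D. and Censor, Y. (2026), *On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging*, arXiv:2607.25797.

[Rockafellar, 1966] Rockafellar, R.T. (1966), *Characterization of the subdifferentials of convex functions*, Pacific J. Math., vol 17, p. 497–510.

[Sullivan, 1976] Sullivan, D. (1976), *Cycles for the dynamical study of foliated manifolds and complex manifolds*, Invent. Math., vol 36, p. 225–255.

[Sundgot and Gulliksen] Sundgot, R. and Gulliksen, T., *The Perceptron Algorithm*, Department of Mathematics, University of Oslo.
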